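# Static Pricing for Tandem Queues: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suk and Wang (2017) showed that, in a tandem line of exponential servers with finite buffers, one fixed price earns nearly as much as the best state-dependent pricing policy, with a gap that is exponentially small in the size $B_1$ of the first buffer. Their proof couples the line to a single-server queue and analyzes that queue by matrix-geometric methods. We prove their theorem in a few lines from the balance equations of the line itself. The argument rests on the fact that the last occupied station is never blocked. It also makes the constants explicit: the relative gap is at most $\rho^{B_1+1}$, where $\rho<1$ is the utilization, for any number of stations and all buffer sizes.

*Key words:* tandem queues, static pricing, blocking probability, balance equations

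## 1. Introduction

In a tandem queueing system, every customer visits the same stations in the same order, as parts do on a production line. When waiting space is limited, a full station halts the one before it, and congestion can spread back to the entrance, where it costs the provider sales.

**Dynamic versus static pricing.** A dynamic policy reacts to congestion by letting the price depend on all the queue lengths. Computing the best one means solving a Markov decision process (MDP) whose state space is exponential in the number of stations. A static policy posts one price. Suk and Wang (2017, Theorem 1) proved that a static policy loses at most a fraction $c\,p^{B_1-1}$ of its potential revenue when $B_1$ is large, for some constants $c>0$ and $p\in(0,1)$. The asymptotic optimality of static pricing follows at once.

This paper addresses two questions:

- Can the theorem be proved without analyzing an auxiliary queue?
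- What are $c$ and $p$, and how large must $B_1$ be?

### 1.1. Our Contributions

**A motivating example.** Let $N$ be the steady-state number of customers at a single station with load $\rho$. Balancing upward and downward transitions gives
$$\mathbb P(N\ge n+1)\le\rho\,\mathbb P(N\ge n),$$
so the tail of $N$ is geometrically small. In a line, the total population falls only through the final station, which may be idle while the earlier ones are crowded. We therefore balance the population of the *first $j$ stations*, separately for each $j$. Whenever $j$ is the last occupied station, this population equals the total and falls at the full service rate of station $j$. Adding over $j$ recovers the single-station inequality.

**Summary of main contributions.**

1. We give a self-contained proof of the theorem of Suk and Wang that consists of one inequality, summed over the stations.
2. The proof supplies explicit constants and removes the requirement that $B_1$ be large.

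### 1.2. Literature Review

**Static pricing for queues.** Paschalidis and Tsitsiklis (2000) established the asymptotic optimality of static prices for a shared resource. Bergquist and Elmachtoub (2026) give non-asymptotic guarantees for a single station with one or more servers.

The closest work is Suk and Wang (2017), to whom the model, the theorem and its corollary are due. Their proof has four steps:

1. A sample-path induction compares the line with a finite-buffer single-server queue having hypoexponential service times.
2. The loss probability of that queue is expressed through its infinite-buffer counterpart.
3. The matrix-geometric theorem of Neuts and Gelfand's spectral radius formula bound the tail of the infinite-buffer queue.
4. PASTA and uniform integrability convert the bound into an expected admission rate.

Pricing in tandem lines is also treated in the journal articles of Wang et al. (2019) and Suk and Wang (2021). We have not had access to their texts, and our comparison is with the arXiv paper.

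**Bounds on loss probabilities.** Van Dijk and Lamond (1988) bound the loss probability of finite tandem queues by modifying them into product-form systems. Chen et al. (2015) compute bounds for two stations by linear programming. Miyazawa and Shanthikumar (1991) compare the loss probabilities of single-server queues under the convex order.

**Drift and balance arguments.** Equating probability flows across a cut is classical (Kelly 1979, Chapter 1). Applying stationarity to a truncated function in order to get a recursion for tail probabilities is the method of Bertsimas et al. (2001), and we borrow it. Their general drift bounds, or those of Hajek (1982), offer another route to the theorem if applied to the expected remaining work. That route involves estimates for jumps that overshoot a level, or for exponential moments.

**Positioning.** Our contribution is the choice of one truncated partial sum per station, combined with a case split on the last occupied station. These functions move in unit steps, so no such estimates arise. None of the four steps above is needed, and no result from queueing theory is invoked.

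### 1.3. Outline of This Paper

Section 2 sets up the model and Section 3 states the results. Section 4 evaluates the bound on two examples. Section 5 contains the proof, and Section 6 concludes.

## 2. System Description and MDP Formulation

### 2.1. Notation

We write $x^+=\max\{x,0\}$ and use $\mathbb I\{\cdot\}$ for indicators. The unit vectors of $\mathbb R^J$ are $\mathbf e_1,\dots,\mathbf e_J$, and we put $\mathbf e_{J+1}:=\mathbf 0$. The left limit of a function $F$ at $a$ is $F(a-)$.

### 2.2. The Tandem Queueing System

**System.** There are $J$ single-server stations in series. Station $j$ has a buffer of size $B_j\ge0$, so it holds at most $B_j+1$ customers. Service times are independent, and are exponential with rate $\mu_j>0$ at station $j$.

**Arrivals.** Customers arrive in a Poisson stream of rate $\lambda>0$. Their reservation prices are independent with distribution function $F$, and prices are quoted from a set $\mathcal A\subset[0,\infty)$. Those willing to pay $a$ therefore arrive at rate
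$$\lambda_a:=\lambda\,(1-F(a-)).$$
They pay and enter unless station 1 is full. All other customers are lost.

**Blocking rule.** An occupied station works unless the next station is full (communication blocking). Station $J$ is never blocked.

**Assumptions.** As in Suk and Wang (2017), $\lambda_a>0$ for each $a\in\mathcal A$, and the utilization satisfies
$$\rho:=\lambda\sum_{j=1}^J\frac1{\mu_j}<1 .$$

### 2.3. Policies and Performance Metric

A state $\mathbf s=(s_1,\dots,s_J)$ lists the numbers of customers at the stations, so the state space is $\mathcal S=\prod_{j=1}^J\{0,\dots,B_j+1\}$. A policy is a map $\pi:\mathcal S\to\mathcal A$, and $\Pi$ is the set of policies. Under $\pi$, the state is a continuous-time Markov chain whose generator $Q^\pi$ has the following transitions, each present exactly when its target lies in $\mathcal S$:

| Event | Transition | Rate |
|---|---|---|
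| Entry | $\mathbf s\to\mathbf s+\mathbf e_1$ | $\lambda_{\pi(\mathbf s)}$ |
| Service completion at station $j$ | $\mathbf s\to\mathbf s-\mathbf e_j+\mathbf e_{j+1}$ | $\mu_j$ |

The chain is finite, and repeatedly serving the last occupied station leads from any state to $\mathbf 0$. Hence there is a unique distribution $\boldsymbol\eta^\pi$ satisfying the balance equations $\boldsymbol\eta^\pi Q^\pi=\mathbf 0$, and it gives the long-run fraction of time spent in each state.

The *gain* $g^\pi=g^\pi(B_1,\dots,B_J)$ is the long-run expected revenue per unit time. In state $\mathbf s$, revenue accrues at expected rate $\pi(\mathbf s)\lambda_{\pi(\mathbf s)}$ if $s_1\le B_1$, and at rate zero otherwise. Thus
$$g^\pi=\sum_{\mathbf s:\,s_1\le B_1}\pi(\mathbf s)\,\lambda_{\pi(\mathbf s)}\,\eta^\pi(\mathbf s).\tag{1}$$

### 2.4. The MDP Model

The provider seeks the optimal gain $\sup_{\pi\in\Pi}g^\pi$. The following observation of Suk and Wang bounds it.

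**Proposition 1.** *Every $\pi\in\Pi$ satisfies $g^\pi\le\sup_{a\in\mathcal A}a\lambda_a$.*

*Proof.* In (1), each $\pi(\mathbf s)\lambda_{\pi(\mathbf s)}$ is at most the supremum, and the weights $\eta^\pi(\mathbf s)$ add up to at most one. ∎

## 3. Main Results

### 3.1. Static Policies

**Definition 1.** A policy $\pi$ is *static* if it takes a single value $a^\pi$. The set of such policies is $\Pi_{\mathsf{STATIC}}$, and $\pi_a$ is the one with price $a$. The *potential arrival rate*, *load* and *blocking probability* of a static policy are
$$\lambda^\pi:=\lambda_{a^\pi},\qquad \rho^\pi:=\lambda^\pi\sum_{j=1}^J\frac1{\mu_j},\qquad \beta^\pi:=\sum_{\mathbf s:\,s_1=B_1+1}\eta^\pi(\mathbf s).$$

The assumptions give $0<\rho^\pi\le\rho<1$. For a static policy, (1) reads
$$g^\pi=a^\pi\lambda^\pi(1-\beta^\pi).\tag{2}$$

### 3.2. Asymptotic Optimality of Static Policies

**Theorem 1.** *For every static policy $\pi$ and all buffer sizes $B_1,\dots,B_J\ge0$,*
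$$g^\pi(B_1,\dots,B_J)\ \ge\ a^\pi\lambda^\pi\left(1-(\rho^\pi)^{B_1+1}\right).$$

The proof is in Section 5. Taking $p=\rho^\pi$ and $c=(\rho^\pi)^2$ gives
$$g^\pi\ge a^\pi\lambda^\pi\left(1-c\,p^{B_1-1}\right),$$
with positive constants $c$ and $p<1$ that depend only on $\lambda^\pi,\mu_1,\dots,\mu_J$. This is Theorem 1 of Suk and Wang (2017), now valid for every $B_1$. Their Corollary 1 follows by the same deduction as in their paper.

**Corollary 1.** *Suppose that $a_*$ maximizes $a\lambda_a$ over $\mathcal A$, and let $\rho_*\le\rho$ be the load of $\pi_{a_*}$. Then, for all buffer sizes,*
$$\left(1-\rho_*^{\,B_1+1}\right)\sup_{\pi\in\Pi}g^\pi\ \le\ g^{\pi_{a_*}}\ \le\ \sup_{\pi\in\Pi_{\mathsf{STATIC}}}g^\pi\ \le\ \sup_{\pi\in\Pi}g^\pi .$$

*Proof.* Theorem 1 gives $g^{\pi_{a_*}}\ge(1-\rho_*^{\,B_1+1})\,a_*\lambda_{a_*}$, and Proposition 1 gives $a_*\lambda_{a_*}\ge\sup_{\pi\in\Pi}g^\pi$. The other two inequalities hold because $\pi_{a_*}\in\Pi_{\mathsf{STATIC}}\subset\Pi$. ∎

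**Insights.** Explicit constants turn the asymptotic statement into a rule for sizing the first buffer. For $\varepsilon\in(0,1)$, the price $a_*$ earns at least a fraction $1-\varepsilon$ of the optimal gain as soon as
$$B_1+1\ \ge\ \frac{\log(1/\varepsilon)}{\log(1/\rho_*)},$$
whatever the other buffer sizes are.

## 4. Numerical Illustration

The motivating example of Suk and Wang (2017) has $J=2$, $\lambda=3.6$, $\mu_1=\mu_2=8$ and $\mathcal A=\{350,400,\dots,750\}$. Evaluating Corollary 1 for its two reservation price distributions gives the following guarantees.

| Reservation prices | $a_*$ | $\rho_*$ | Relative gap is below 1% for |
|---|---|---|---|
| Exponential, rate $0.002$ | $500$ | $0.9/e\approx0.331$ | $B_1\ge4$ |
| Uniform on $[500,1200]$ | $600$ | $27/35\approx0.771$ | $B_1\ge17$ |

## 5. Proof of Asymptotic Optimality of Static Policies

Fix a static policy $\pi$, and let $\mathbb P$ denote probability under $\boldsymbol\eta^\pi$. Let $N(\mathbf s):=s_1+\dots+s_J$ be the total population. Let $L(\mathbf s):=\max\{j:s_j>0\}$ be the last occupied station, with $L(\mathbf 0):=0$.

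*Proof of Theorem 1.* Fix an integer $n\ge0$ and a station $j$, and put
$$f(\mathbf s):=(s_1+\dots+s_j-n)^+ .$$
Only two kinds of transition can change $f$.

1. An entry, which has rate at most $\lambda^\pi$, raises $f$ by at most one. It leaves $f$ unchanged unless $N(\mathbf s)\ge n$.
2. A service completion at station $j$ never raises $f$. If $L(\mathbf s)=j$ and $N(\mathbf s)\ge n+1$, then all later stations are empty, so station $j$ is working and $s_1+\dots+s_j\ge n+1$. In that case $f$ falls by one at rate $\mu_j$.

Therefore the drift $(Q^\pi f)(\mathbf s)=\sum_{\mathbf s'}Q^\pi(\mathbf s,\mathbf s')\,(f(\mathbf s')-f(\mathbf s))$ satisfies
$$(Q^\pi f)(\mathbf s)\ \le\ \lambda^\pi\,\mathbb I\{N(\mathbf s)\ge n\}-\mu_j\,\mathbb I\{N(\mathbf s)\ge n+1,\ L(\mathbf s)=j\}.\tag{3}$$
The left side has mean zero under $\boldsymbol\eta^\pi$, because $\boldsymbol\eta^\pi Q^\pi=\mathbf 0$. Hence
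$$\mathbb P(N\ge n+1,\ L=j)\ \le\ \frac{\lambda^\pi}{\mu_j}\,\mathbb P(N\ge n).$$
Every nonempty state has exactly one last occupied station, so summing over $j=1,\dots,J$ gives
$$\mathbb P(N\ge n+1)\ \le\ \rho^\pi\,\mathbb P(N\ge n).\tag{4}$$
Thus $\mathbb P(N\ge n)\le(\rho^\pi)^n$ for all $n\ge0$. A full first station holds $B_1+1$ customers, so
$$\beta^\pi\ \le\ \mathbb P(N\ge B_1+1)\ \le\ (\rho^\pi)^{B_1+1}.$$
Substituting this into (2) proves the theorem. ∎

**A sharper constant.** The following refinement is not needed for the results above. It says that the line loses no more customers than an $M/M/1/(B_1+1)$ queue with the same load. One would expect this from the coupling of Suk and Wang together with convex-order comparisons such as those of Miyazawa and Shanthikumar (1991). Here it comes from keeping one more indicator in (3).

**Proposition 2.** *With $K=B_1+1$ and $r=\rho^\pi$,*
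$$\beta^\pi\ \le\ \frac{r^K}{1+r+\dots+r^K}.$$
*Equality holds when $J=1$, so this is the best bound in terms of $\rho^\pi$ and $B_1$ alone.*

*Proof.* An entry requires $s_1<K$, so the first indicator in (3) may be replaced by $\mathbb I\{N(\mathbf s)\ge n,\ s_1<K\}$. Write $t_n=\mathbb P(N\ge n)$. For $0\le n<K$, the event $\{s_1=K\}$ lies inside $\{N\ge n\}$, so (4) improves to $t_{n+1}\le r\,(t_n-\beta^\pi)$. Equivalently, $t_n\ge\beta^\pi+t_{n+1}/r$. Working down from $t_K\ge\beta^\pi$ gives
$$1=t_0\ \ge\ \beta^\pi\left(1+r^{-1}+\dots+r^{-K}\right),$$
which is the stated bound. When $J=1$, the balance equations are solved by $\eta^\pi(n)\propto r^n$ on $\{0,\dots,K\}$, which gives equality. ∎

## 6. Concluding Comments

Static pricing is nearly optimal in this model because the total population has a geometric tail, uniformly in the buffer sizes. Inequality (4) obtains that tail directly from the balance equations. It also explains the form of the utilization: station $j$ contributes $\lambda^\pi/\mu_j$ for the states in which it is the last one occupied.

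The proof gives no credit for stations that work simultaneously, and so it needs no information about $B_2,\dots,B_J$. For the same reason, a particular line may have a faster decay rate than the one proved here. Finding equally simple bounds that reflect the downstream buffers is a natural next question.

## References

Bergquist J, Elmachtoub AN (2026) Static pricing guarantees for queueing systems. *Stochastic Systems* 16(1):1–21.

Bertsimas D, Gamarnik D, Tsitsiklis JN (2001) Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Annals of Applied Probability* 11(4):1384–1428.

Chen Y, Bai X, Boucherie RJ, Goseling J (2015) Performance measures for the two-node queue with finite buffers. arXiv:1502.07872.

Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14(3):502–525.

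Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester).

Miyazawa M, Shanthikumar JG (1991) Monotonicity of the loss probabilities of single server finite queues with respect to convex order of arrival or service processes. *Probability in the Engineering and Informational Sciences* 5(1):43–52.

Paschalidis IC, Tsitsiklis JN (2000) Congestion-dependent pricing of network services. *IEEE/ACM Transactions on Networking* 8(2):171–184.

Suk T, Wang X (2017) Optimal pricing for tandem queues: Does it have to be dynamic pricing to earn the most? arXiv:1707.00361.

Suk T, Wang X (2021) Optimal pricing policies for tandem queues: Asymptotic optimality. *IISE Transactions* 53(2).

van Dijk NM, Lamond BF (1988) Simple bounds for finite single-server exponential tandem queues. *Operations Research* 36(3):470–477.

Wang X, Andradóttir S, Ayhan H (2019) Optimal pricing for tandem queues with finite buffers. *Queueing Systems* 92.
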